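\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp bounds for the distribution of the number of distinct values in an exchangeable sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For an infinite exchangeable sequence, write $K_n$ for the number of distinct values among its first $n$ terms. We prove for every $n$ and $m$ that the distribution function of $K_n$ crosses the one given by uniform sampling from $m$ elements at most once, and from above. This follows from a chain of inequalities of Maclaurin type. We then show that for $1\le k<n$, the largest possible value of $\PP(K_n=k)$ is attained by uniform sampling if $n\ge k(1+\frac12+\cdots+\frac1k)$, and also if $n$ exceeds an absolute constant. This determines the maximum exactly for all but finitely many pairs $(n,k)$, extending bounds of Pitman and Zhu for $k=2$.
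\end{abstract}

\section{Introduction}

Let $(X_1,X_2,\ldots)$ be an infinite exchangeable sequence of real random variables, and let
\[
K_n:=\#\{X_1,\ldots,X_n\}.
\]
Write $K_{n,m}$ for this count when the $X_i$ are i.i.d.\ and uniform on $m$ elements. Then
\[
\PP(K_{n,m}=k)=v_k(m),\qquad v_k(x):=\frac{S(n,k)(x)_{k\downarrow}}{x^n},
\]
where $S(n,k)$ is a Stirling number of the second kind and $(x)_{k\downarrow}=x(x-1)\cdots(x-k+1)$.

Zhu \cite{Zhu} asked which laws $K_n$ can have. The first obstruction is Pitman's inequality $\PP(K_3=2)\le\frac34$, which Zhu extended to $\PP(K_n=2)\le1-2^{1-n}$ for $n\ge3$. Zhu also proved that every law of $K_3$ is a mixture of the laws of $K_{3,m}$, $1\le m\le\infty$, and conjectured the same for all $n$. The published version of \cite{Zhu} reports a counterexample to the general conjecture, due to Yakubovich. This leaves the following question.
\begin{quote}
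How concentrated can the law of $K_n$ be, and in what sense is uniform sampling extremal for general $n$?
\end{quote}

Our first answer holds for every $n$. For $1\le k<n$ and real $x\ge k$, put
\[
D_k(x):=v_1(x)+\cdots+v_k(x).
\]
This function decreases strictly from $D_k(k)=1$ to $D_k(\infty)=0$. So there is a unique $m_k\in[k,\infty]$ with
\[
D_k(m_k)=\PP(K_n\le k).
\]
It is the effective number of equally likely values, as measured by the event $\{K_n\le k\}$. For i.i.d.\ sampling with atoms $p_i$, the number $m_1=(\sum p_i^n)^{1/(1-n)}$ is Hill's diversity index of order $n$ \cite{Hill}. At the other end, $m_{n-1}$ is determined by the birthday probability that there are no ties.

\begin{theorem}\label{chain}
For every infinite exchangeable sequence and every $n\ge3$,
\[
m_1\le m_2\le\cdots\le m_{n-1}.
\]
\end{theorem}

Uniform sampling from $m$ elements has $m_k=\max\{m,k\}$, so each of these inequalities can be an equality.

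\begin{corollary}\label{cross}
For every infinite exchangeable sequence and all integers $n\ge3$, $m\ge1$:
\begin{enumerate}
\item[(i)] If $\PP(K_n\le k)\le\PP(K_{n,m}\le k)$ for one $k\ge1$, then the same holds for all larger $k$.
\item[(ii)] $K_n$ stochastically dominates $K_{n,m}$ if and only if $\PP(K_n=1)\le m^{1-n}$.
\item[(iii)] For $m\ge n$, $K_{n,m}$ stochastically dominates $K_n$ if and only if $\PP(K_n=n)\le(m)_{n\downarrow}/m^n$.
\item[(iv)] For $1\le j<k<n$, with the supremum taken over real $x$,
\[
\PP(j<K_n\le k)\le\sup_{x\ge k}\big(v_{j+1}(x)+\cdots+v_k(x)\big).
\]
\end{enumerate}
\end{corollary}

The bound in (iv) is attained when the supremum occurs at an integer. Our second result gives the exact extension of Pitman's inequality, with integers in place of real $x$. Let $H_k=1+\frac12+\cdots+\frac1k$.

\begin{theorem}\label{maxthm}
There is an absolute constant $n_0$ with the following property. Let $1\le k<n$, and suppose that $n\ge kH_k$ or $n\ge n_0$. Then every infinite exchangeable sequence satisfies the sharp bound
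\begin{equation}\label{maxeq}
\PP(K_n=k)\le\max_{m\in\{k,k+1,\ldots\}}\frac{S(n,k)(m)_{k\downarrow}}{m^n}.
\end{equation}
If $n\ge kH_k$, the maximum is attained at $m=k$.
\end{theorem}

We do not compute $n_0$. The case $k=2$ of \eqref{maxeq} is the result of Pitman and Zhu. The case $k=n-1$ follows from the symmetrization argument of Bollob\'as \cite{Bol}, since that probability is linear in the elementary symmetric functions of the atoms. By contrast, the distribution that maximizes the probability of a whole pattern of ties need not be uniform \cite{OSVZ}.

The classical stochastic comparison for $K_n$ is that of Wong and Yue \cite{WY}, which assumes majorization between two vectors of atoms. Parts (ii) and (iii) of Corollary \ref{cross} decide the comparison with a uniform law from a single probability. See \cite{GHP} for a survey of the asymptotic theory of $K_n$. From that theory we use the local limit theorem of Hwang and Janson \cite{HJ}.

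Section \ref{prelims} contains reductions and notation. Section \ref{single} proves Theorem \ref{chain} by decomposing according to the unordered set of the first $k$ distinct values and applying a maximum principle to each term. Section \ref{maxsec} proves Theorem \ref{maxthm}, and Section \ref{compl} describes what remains open.

\section{Preliminaries}\label{prelims}

By de Finetti's theorem, the law of $K_n$ is a mixture of laws arising from i.i.d.\ sampling. Each of those is a limit of laws arising from \textit{finite distributions}, meaning finitely many atoms with total weight $1$. To see this, keep the largest atoms and divide the remaining mass into many small equal atoms. It therefore suffices to prove a non-strict linear inequality for the law of $K_n$ in the case of finite distributions.

For real $x\ge k$, consider the Markov chain that starts at $0$, moves from $j\le k$ to $j+1$ with probability $1-j/x$, otherwise stays put, and is absorbed at $k+1$. By the recurrence for Stirling numbers, it is in state $j\le k$ at time $r$ with probability $S(r,j)(x)_{j\downarrow}x^{-r}$. Thus $D_k(x)$ is the probability that it has not been absorbed by time $n$, which gives the monotonicity of $D_k$ stated above. Summing over the time of absorption gives
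\begin{align}
1-D_k(x)&=\Big(1-\frac kx\Big)\sum_{r<n}\frac{S(r,k)(x)_{k\downarrow}}{x^r}\qquad(x\ge k),\label{early}\\
D_k(x)&=\Big(1-\frac kx\Big)\sum_{r\ge n}\frac{S(r,k)(x)_{k\downarrow}}{x^r}\qquad(x>k).\label{late}
\end{align}

\noindent\textbf{Notations and conventions.} The letters $c,C$ denote positive absolute constants that may change from line to line, and implied constants are absolute. A quantity is \textit{negligible} if it tends to $0$ faster than every power of $n$, uniformly in all other parameters. Zeros are ignored when counting sign changes.

\section{Single crossing}\label{single}

Throughout this section $2\le k<n$. We derive Theorem \ref{chain} from the following transfer principle.

\begin{proposition}\label{transfer}
Let $\alpha,\beta>0$ be such that
\begin{equation}\label{hyp}
v_k(x)\le\alpha D_{k-1}(x)+\beta\big(1-D_k(x)\big)\qquad\text{for all real }x\ge k.
\end{equation}
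Then every infinite exchangeable sequence satisfies
\[
\PP(K_n=k)\le\alpha\PP(K_n<k)+\beta\PP(K_n>k).
\]
\end{proposition}

The proof uses two elementary lemmas.

\begin{lemma}\label{tp3}
Let $R(t)=\sum_h R_ht^h$ be a finite product of factors $e^{at}-1$ with $a>0$, and set $R_h=0$ for $h<0$. Then all minors of order at most $3$ of the matrix $(R_{r-j})_{j,r}$ are nonnegative. Consequently, if $(u_r)$ has at most two sign changes, then so does $j\mapsto\sum_ru_rR_{r-j}$, provided that these sums converge absolutely.
\end{lemma}

\begin{proof}
The condition on minors is preserved by positive rescaling, by multiplication by $t$, and, by the Cauchy--Binet formula, by products. So it suffices to treat the coefficients $h_j=1/(j+1)!$, $j\ge0$, of $(e^t-1)/t$.

By the Jacobi--Trudi identity, a minor of order at most $3$ is zero or a skew Schur function with at most three rows, evaluated at these $h_j$. By the Littlewood--Richardson rule, it is a nonnegative combination of Schur functions with at most three rows \cite[I.5, I.9]{Mac}. Each of the latter is a determinant with rows $(h_j,h_{j-1},h_{j-2})$ for three increasing values of $j\ge0$. This type of reduction goes back to Schoenberg \cite{Sch}.

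After division by $h_j$, the rows have the form $(1,\xi_j,\zeta_j)$, where $(\xi_j,\zeta_j)$ is $(0,0)$ for $j=0$, $(2,0)$ for $j=1$, and $(j+1,j(j+1))$ for $j\ge2$. The slopes between consecutive points are $0,6,6,8,10,\ldots$. The points thus lie on the graph of a convex function, and the determinants are nonnegative.

The last assertion is the variation diminishing property of a kernel that is totally positive of order $3$ \cite[Chapter 5]{Kar}, applied to finite truncations of $(u_r)$ and passed to the limit.
\end{proof}

\begin{lemma}\label{convex}
Let $a>b>0$, $\rho=b/a$, and
\[
\omega_j:=\frac{(a+b)^j-a^j-b^j}{ja^{j-1}}.
\]
The points $(\rho^{j-1},\omega_j)$, $j\ge1$, lie on the graph of a convex function.
\end{lemma}

\begin{proof}
The claim is that $\omega_{j+2}-\omega_{j+1}\ge\rho(\omega_{j+1}-\omega_j)$. We have
\[
\omega_j=a\int_0^\rho\big[(1+s)^{j-1}-(\rho-s)^{j-1}\big]\,ds,
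\]
and therefore
\[
\omega_{j+2}-(1+\rho)\omega_{j+1}+\rho\omega_j=a\int_0^\rho s(1+s-\rho)\big[(1+s)^{j-1}-(\rho-s)^{j-1}\big]\,ds\ge0.\qedhere
\]
\end{proof}

Let $\ba=(a_1,\ldots,a_k)$ satisfy $a_i\ge0$ and $a_*:=1-\sum a_i\ge0$. Put
\[
y_i:=e^{a_it}-1,\qquad Y:=\prod_{i=1}^ky_i=\sum_{r\ge0}w_r\frac{t^r}{r!},\qquad f_r:=w_r-(1-a_*)w_{r-1},
\]
with $w_{-1}=0$. Let $Y_i$ and $Y_{ij}$ denote the product $Y$ with the indicated factors omitted. Differentiating $Y$ gives
\begin{equation}\label{fgen}
\sum_ia_iY_i=\sum_{r\ge1}f_r\frac{t^{r-1}}{(r-1)!}.
\end{equation}

Suppose that $a_1,\ldots,a_k$ are the weights of a set $B$ of $k$ atoms in a finite distribution. Then $w_r$ is the probability that the set of values in the first $r$ draws is exactly $B$. Also $f_r$ is the probability that this set first equals $B$ at time $r$, and $a_*w_r$ is the probability that it last equals $B$ at time $r$. Define
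\[
\Phi(\ba):=w_n-\alpha\sum_{r>n}f_r-\beta a_*\sum_{r<n}w_r.
\]
For a finite distribution with at least $k$ atoms, decomposing according to the set of the first $k$ distinct values gives
\begin{equation}\label{decomp}
\PP(K_n=k)-\alpha\PP(K_n<k)-\beta\PP(K_n>k)=\sum_{|B|=k}\Phi\big((p_i)_{i\in B}\big).
\end{equation}
The next lemma shows that every term of this sum has the required sign.

\begin{lemma}\label{local}
Under \eqref{hyp}, $\Phi(\ba)\le0$ for all $\ba$.
\end{lemma}

\begin{proof}
The $f_r$ are nonnegative polynomials in $\ba$. So $\Phi$ is upper semicontinuous and attains its maximum on the closed simplex. Suppose that this maximum is positive, and let $\ba$ be a maximizer. Since $\Phi$ vanishes when some $a_i=0$, all the $a_i$ are positive.

If $a_*=0$, then $\Phi=(1+\alpha)w_n-\alpha$. The coefficients $((a_i+a_j)^h-a_i^h-a_j^h)/h!$, $h\ge2$, of $y_iy_j$ do not decrease when $a_i$ and $a_j$ are both replaced by their average. Hence $w_n\le v_k(k)$, and \eqref{hyp} at $x=k$ gives $\Phi\le0$.

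So $\ba$ is an interior point. In the interior $w_r\le(1-a_*)^r$, the series may be differentiated term by term, and
\begin{equation}\label{phiint}
\Phi=(1+\alpha)w_n-\beta a_*\sum_{r<n}w_r-\alpha a_*\sum_{r\ge n}w_r=:\sum_r\lambda_rw_r.
\end{equation}
Note that $\lambda_r<0$ for all $r\ne n$. Fix the $\lambda_r$ at their values at the maximizer, and write $\Lambda[u_r]:=\sum_r\lambda_ru_r$. We apply $\Lambda$ to a series $\sum u_rt^r/r!$ by applying it to $(u_r)$.

If all the $a_i$ equal $1/x$, then $w_r=k!S(r,k)x^{-r}$. In that case \eqref{early} and \eqref{late} give
\[
\binom xk\Phi=v_k(x)-\alpha D_{k-1}(x)-\beta\big(1-D_k(x)\big)\le0.
\]
We may therefore assume that $a_1>a_2$. We reach a contradiction in three steps.

\medskip\noindent\textit{Step 1: $\Lambda[f_r]>0$.} Consider the Wright--Fisher operator
\[
\mathcal L:=\sum_ia_i\partial_i^2-\sum_{i,j}a_ia_j\partial_i\partial_j,\qquad\partial_i=\frac{\partial}{\partial a_i}.
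\]
Its coefficient matrix is positive semidefinite, so $\mathcal L\Phi\le0$ at $\ba$. The following computation is a form of the usual duality between this operator and the coalescent; compare \cite{DK}. We have $\sum a_i\partial_i^2Y=t^2\partial_tY$, and $w_r$ is homogeneous of degree $r$. Hence
\[
\mathcal Lw_r=r(r-1)(w_{r-1}-w_r)
\]
and
\[
\mathcal L(a_*w_r)=a_*\mathcal Lw_r-2ra_*w_r=a_*\big[r(r-1)w_{r-1}-(r+1)rw_r\big].
\]
Both sums in \eqref{phiint} telescope under $\mathcal L$, which gives
\[
\frac{\mathcal L\Phi}{n(n-1)}=(1+\alpha)(w_{n-1}-w_n)+(\beta-\alpha)a_*w_{n-1}=\Lambda[w_{r-1}]-\Lambda[w_r].
\]
Thus $\Lambda[w_{r-1}]\le\Phi$, and $\Lambda[f_r]\ge a_*\Phi>0$.

\medskip\noindent\textit{Step 2: the numbers $\Lambda[tY_i]$ have a common value $\gamma\ge0$.} The derivative $\partial_i-\partial_j$ leaves $a_*$ fixed, and with it the $\lambda_r$. Moreover
\[
(\partial_i-\partial_j)Y=t(Y_i-Y_j),\qquad(\partial_i-\partial_j)^2Y=-t^2(e^{a_it}+e^{a_jt})Y_{ij}.
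\]
The first order conditions show that $\Lambda[tY_i]$ does not depend on $i$. By \eqref{fgen}, its value $\gamma$ satisfies $(1-a_*)\gamma=\Lambda[rf_r]$. Next,
\[
\sum_{i<j}a_ia_jt^2(e^{a_it}+e^{a_jt})Y_{ij}=t^2\partial_t\sum_ia_iY_i,
\]
so the second order conditions give $\Lambda[r(r-1)f_r]\ge0$. Finally, $\Lambda[(r-n)^2f_r]\le0$ because $\lambda_r<0$ for $r\ne n$. Combining these facts with Step 1,
\[
(2n-1)\Lambda[rf_r]=\Lambda[r(r-1)f_r]+n^2\Lambda[f_r]-\Lambda[(r-n)^2f_r]\ge0.
\]

\medskip\noindent\textit{Step 3.} Put $a=a_1$, $b=a_2$ and $R=Y_{12}=\sum R_ht^h$. For $j\ge2$ let
\[
\tilde\lambda_j:=\frac{\Lambda[t^jR]}{j!}=\frac1{j!}\sum_r\lambda_r\,r!\,R_{r-j}.
\]
Then
\begin{equation}\label{three}
\Phi=\sum_{j\ge2}\tilde\lambda_j\big((a+b)^j-a^j-b^j\big),\qquad\gamma=\sum_{j\ge2}\tilde\lambda_jja^{j-1}=\sum_{j\ge2}\tilde\lambda_jjb^{j-1}.
\end{equation}
We have $\tilde\lambda_j<0$ for $j>n$, and some $\tilde\lambda_j$ is positive because $\Phi>0$. Let $j_1\le j_2$ be the first and last indices at which it is positive. By Lemma \ref{tp3} there are at most two sign changes, so $\tilde\lambda_j\ge0$ on $[j_1,j_2]$ and $\tilde\lambda_j\le0$ elsewhere.

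Let $s\mapsto A_0-A_1s$ be the line through the points of Lemma \ref{convex} with indices $j_1$ and $j_2$. If $j_1=j_2$, take a supporting line at that point. Then $\omega_j-A_0+A_1\rho^{j-1}$ is nonpositive on $[j_1,j_2]$ and nonnegative for all other $j\ge1$. Since $\omega_1=0$, the case $j=1$ gives $A_1\ge A_0$. Now multiply by $\tilde\lambda_jja^{j-1}$ and sum over $j\ge2$. Every term is nonpositive, so \eqref{three} gives
\[
\Phi+(A_1-A_0)\gamma\le0.
\]
This contradicts $\Phi>0$ and $\gamma\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
It suffices to treat finite distributions. If there are fewer than $k$ atoms, then $\PP(K_n=k)=0$. Otherwise apply Lemma \ref{local} to each term in \eqref{decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
Let $x_0=m_{k-1}$; we show that $m_k\ge x_0$. This is clear if $x_0\le k$. If $x_0=\infty$, then $\PP(K_n=1)=0$. The de Finetti measure is then carried by non-atomic laws, so $K_n=n$ almost surely and $m_k=\infty$.

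Suppose that $k<x_0<\infty$. Using \eqref{early}, define on $[k,\infty)$
\begin{align*}
U_-(x)&:=\frac{D_{k-1}(x)}{v_k(x)}=\sum_{j=1}^{k-1}\frac{S(n,j)}{S(n,k)}\prod_{i=j}^{k-1}\frac1{x-i},\\
U_+(x)&:=\frac{1-D_k(x)}{v_k(x)}=(x-k)\sum_{r=k}^{n-1}\frac{S(r,k)}{S(n,k)}x^{n-1-r}.
\end{align*}
Both functions are convex and positive at $x_0$, and $U_-'<0<U_+'$. So we can choose $\alpha,\beta>0$ such that $\alpha U_-+\beta U_+$ has value $1$ and derivative $0$ at $x_0$. By convexity \eqref{hyp} holds, with equality at $x_0$. Proposition \ref{transfer} now gives
\begin{multline*}
(1+\alpha)\PP(K_n<k)+(1+\beta)\PP(K_n>k)\\ \ge1=(1+\alpha)D_{k-1}(x_0)+(1+\beta)\big(1-D_k(x_0)\big).
\end{multline*}
Since $\PP(K_n<k)=D_{k-1}(x_0)$, we get $\PP(K_n\le k)\le D_k(x_0)$, which says that $m_k\ge x_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cross}]
The inequality in (i) is trivial for $k\ge\min\{m,n\}$, and otherwise it is equivalent to $m_k\ge m$. This proves (i), and (ii) is its case $k=1$. The condition in (iii) says that $m_{n-1}\le m$, so it implies $m_k\le m$ for all $k$. For (iv), note that
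\[
\PP(j<K_n\le k)=D_k(m_k)-D_j(m_j)\le D_k(m_k)-D_j(m_k).\qedhere
\]
\end{proof}

\section{The maximum of $\PP(K_n=k)$}\label{maxsec}

The case $n\ge kH_k$ of Theorem \ref{maxthm} will follow from Corollary \ref{cross}. For the other case we show that a maximizing distribution is exactly uniform. The conditions for a maximum reduce this to a statement about the direction of one sign change, and limit theorems are accurate enough to decide that direction.

For a finite distribution $\bp$, let $\mu$ and $\sigma^2$ be the mean and variance of $K_n$. Put $x_j=np_j$ and
\[
u:=\sum_jx_je^{-x_j},\qquad\nu:=\sum_j(x_j-1+e^{-x_j}),\qquad V:=1+\min\{u,\nu\}.
\]
Note that $\nu\asymp\sum_j\min\{x_j,x_j^2\}$. Hwang and Janson \cite[Theorem 2.3, Lemmas 4.1 and 5.4, Proposition 4.3]{HJ} show, uniformly in $\bp$ and $n\ge2$, that $\mu=n-\nu+O(1)$ and
\[
1+\sigma^2\asymp1+\min\{v,\nu\},\qquad v\le u\le C(1+v)\log n,
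\]
where $v=\sum e^{-x_j}(1-e^{-x_j})$. In particular,
\begin{equation}\label{var}
cV/\log n\le1+\sigma^2\le CV.
\end{equation}
We need a version of their local limit theorem for differences. Let $\phi$ be the standard normal density and $\Delta$ the forward difference in $j$.

\begin{lemma}\label{llt}
For $h=0,1,2$, uniformly in $j$, $n$ and finite distributions with $\sigma\ge1$,
\[
\Delta^h\PP(K_n=j)=\sigma^{-h-1}\Big(\phi^{(h)}\Big(\frac{j-\mu}\sigma\Big)+O(\sigma^{-1/3})\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma$ is large. Let $Q(j)=\PP(K_n=j)-\sigma^{-1}\phi((j-\mu)/\sigma)$. By \cite[Theorem 2.1]{HJ}, $\|Q\|_\infty\le C\sigma^{-2}$.

Let $N_j$ be independent Poisson variables with means $x_j$. For $|\theta|,|\psi|\le\pi$, put $\chi_j=\EE\exp(\mathrm i\theta N_j+\mathrm i\psi1_{\{N_j>0\}})$. Conditioning on $\sum N_j=n$ gives
\[
|\EE e^{\mathrm i\psi K_n}|\le C\sqrt n\int_{-\pi}^\pi\prod_j|\chi_j|\,d\theta.
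\]
If $\sum_{x_j>1}p_j\ge\frac12$, the product is at most $\exp(-cn\theta^2-c\sigma^2\psi^2)$ by \cite[Proposition 5.6]{HJ}.

Otherwise $\sum_{x_j\le1}x_j\ge n/2$. Write $\langle\cdot\rangle$ for the distance to $2\pi\mathbb Z$. For $x_j\le1$, comparing the outcome $N_j=0$ with the outcomes $1$ and $2$ gives
\[
|\chi_j|\le\exp\big(-cx_j\langle\theta+\psi\rangle^2-cx_j^2\langle2\theta+\psi\rangle^2\big).
\]
For $x_j>1$ we have $|\chi_j|\le\exp(-cx_j\theta^2)$ by \cite[Lemma 5.2]{HJ}. Also $|\psi|\le2\langle\theta+\psi\rangle+\langle2\theta+\psi\rangle$ and $|\psi|\le\langle\theta+\psi\rangle+|\theta|$. So the product is at most $\exp(-cn\langle\theta+\psi\rangle^2-c\nu\psi^2)$.

In both cases $|\EE e^{\mathrm i\psi K_n}|\le Ce^{-c\sigma^2\psi^2}$, and Fourier inversion gives $\|\Delta^3Q\|_\infty\le C\sigma^{-4}$. Landau's inequality $\|\Delta Q\|_\infty^2\le C\|Q\|_\infty\|\Delta^2Q\|_\infty$, applied to $Q$ and to $\Delta Q$, yields $\|\Delta Q\|_\infty\le C\sigma^{-8/3}$ and $\|\Delta^2Q\|_\infty\le C\sigma^{-10/3}$. Taylor's theorem for $\phi$ completes the proof.
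\end{proof}

For the next three lemmas, $n$ is sufficiently large and $k<n<kH_k$. Since $v_k(m)\to0$ as $m\to\infty$, the maximum in \eqref{maxeq} is attained. Fix any integer $M$ at least as large as a maximizing $m$. Let $\bp$ maximize $q:=\PP(K_n=k)$ among finite distributions with at most $M$ atoms, and list its atoms as $p_1\ge\cdots\ge p_s>0$. Then $s\ge k$, and
\begin{equation}\label{beats}
q\ge\PP(K_{n,m}=k)\qquad\text{for every }m.
\end{equation}
No estimate below depends on $k$ or $M$.

\begin{lemma}\label{central}
We have $q\ge cV^{-1/2}$.
\end{lemma}

\begin{proof}
Let $m\ge k$ be the least integer with $(m-k+1)S(n,k)\ge S(n,k-1)$. The sequence $S(n,\cdot)$ is log-concave \cite{Lieb}, so the minimality of $m$ gives $(m-k)S(n,k+1)<S(n,k)$, and $k$ is a mode of $K_{n,m}$. Let primes denote quantities belonging to this uniform distribution. By \eqref{var}, \eqref{beats} and Chebyshev's inequality,
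\[
q\ge\PP(K_{n,m}=k)\ge c(V')^{-1/2}.
\]
It remains to show that $V\ge cV'$, and we may assume $V\le V'$. Chebyshev's inequality then places both $\mu$ and $\mu'$ within $C(V')^{3/4}$ of $k$. Hence $|\nu-\nu'|\le C(V')^{3/4}$, and $1+\nu\ge cV'$.

The function $\ell(y)=\int_0^1y^t\,dt$ is increasing and concave. By Jensen's inequality,
\[
1-\nu/n=\sum_jp_j\ell(e^{-x_j})\le\ell(u/n),
\]
with equality for a uniform distribution. Thus $\ell(u'/n)-\ell(u/n)\le Cn^{-1/4}$. On the other hand, for $y\ge1/n$,
\[
\ell(y)-\ell(y/2)\ge\int_0^1n^{-t}(1-2^{-t})\,dt\ge c/\log^2n.
\]
So either $u'<1$ or $u\ge u'/2$. In both cases $1+u\ge cV'$.
\end{proof}

Let $A_r$ be the set of atoms seen in the first $r$ draws from $\bp$, and define
\[
G_{ij}:=q-\PP\big(|A_{n-2}\cup\{i,j\}|=k\big).
\]
For $i\ne1$ and $0\le y\le p_1$, form a \textit{modified distribution} by deleting atom $i$, giving atom $1$ the weight $y$, and dividing all weights by their total $T=1-p_1-p_i+y$. Let $L_r$ count the atoms other than $1$ seen in $r$ draws from it. Put
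\[
\delta_r(y):=\PP(L_r=k-2)-\PP(L_r=k-1),\qquad g_i(y):=T^{n-2}\delta_{n-2}(y).
\]
The dependence of $T$, $L_r$ and $\delta_r$ on $i$ is suppressed. Expanding according to the number of draws of atom $1$ shows that
\begin{equation}\label{appell}
\frac d{dy}\big(T^r\delta_r\big)=rT^{r-1}\delta_{r-1}.
\end{equation}

\begin{lemma}\label{optimal}
The matrix $G$ is positive semidefinite, $G\bp=0$, and $\sum_jp_jG_{jj}\le(1-p_1)^{n-1}$. For $i\ne1$,
\[
\int_{p_i}^{p_1}g_i(y)\,dy=0,\qquad g_i(p_i)=G_{ii}-G_{i1},\qquad g_i(p_1)=G_{11}-G_{i1}.
\]
\end{lemma}

\begin{proof}
As a function of the atoms, $\PP(K_n=k)$ is a homogeneous polynomial of degree $n$. Its first and second partial derivatives at $\bp$ are
\[
n\PP(|A_{n-1}\cup\{i\}|=k)\qquad\text{and}\qquad n(n-1)(q-G_{ij}).
\]
The first order conditions and Euler's identity give
\begin{equation}\label{foc}
\PP(|A_{n-1}\cup\{i\}|=k)=q\qquad\text{for all }i,
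\end{equation}
which is the statement $G\bp=0$. The second order conditions make $G$ positive semidefinite on vectors with sum zero, and hence on all vectors. By \eqref{foc} for $i=1$,
\[
\sum_jp_jG_{jj}=q-\PP(K_{n-1}=k)\le\PP(1\notin A_{n-1}).
\]

Let $\xi_r$ equal $1$, $-1$ or $0$ according as $|A_r\setminus\{1,i\}|$ is $k-2$, $k-1$ or neither. The values of $T^r\delta_r$ at $y=p_1$ and $y=p_i$ are $\EE[\xi_r;i\notin A_r]$ and $\EE[\xi_r;1\notin A_r]$ respectively. For $r=n-2$ these equal $G_{11}-G_{i1}$ and $G_{ii}-G_{i1}$. For $r=n-1$ their difference is
\[
\PP(|A_{n-1}\cup\{i\}|=k)-\PP(|A_{n-1}\cup\{1\}|=k)=0.
\]
By \eqref{appell}, the same difference is $(n-1)\int_{p_i}^{p_1}g_i$.
\end{proof}

Set $\eps=(\log n)^2/n$.

\begin{lemma}\label{slope}
Suppose that $i\ne1$, $p_i\le\eps$ and $\max\{0,p_1-\eps\}\le y\le p_1$. If $|\delta_{n-2}(y)|\le n^{-2}$, then $\delta_{n-2}'(y)\ge n^{-3}$.
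\end{lemma}

\begin{proof}
By \eqref{appell}, $\delta_{n-2}'=(n-2)T^{-1}(\delta_{n-3}-\delta_{n-2})$. So it suffices to prove that $\delta_{n-3}-\delta_{n-2}\ge n^{-3}$.

For $l\ne1,i$, let $b^l_j$ be the conditional probability that $L_{n-3}=j$, given that atom $l$ is unseen in the first $n-3$ draws. Decomposing according to the new atom, if any, found at draw $n-2$ gives
\begin{equation}\label{second}
\delta_{n-3}-\delta_{n-2}=\sum_{l\ne1,i}\kappa_l\big(2b^l_{k-2}-b^l_{k-1}-b^l_{k-3}\big),\qquad\kappa_l:=\frac{p_l}T\Big(1-\frac{p_l}T\Big)^{n-3}.
\end{equation}
Here $T=1-O(\eps)$. The terms with $p_l>\eps$ have a negligible sum. For the others, $\kappa_l=(1+o(1))p_le^{-x_l}$ uniformly. We distinguish three cases.

\medskip\noindent\textit{Case 1: $u,\nu>n^{0.01}$.} By \eqref{var}, $n^{1/300}\le\sigma\le C\sqrt n$. Let $z=(k-\mu)/\sigma$. Lemmas \ref{llt} and \ref{central} with \eqref{var} give $\phi(z)\ge c/\sqrt{\log n}$.

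Consider the law of $L_{n-2}$ and the laws $b^l$ with $p_l\le\eps$. Up to negligible error, each is a mixture of laws of $K'$ or $K'-1$, where $K'$ counts the distinct values in $n-O(\log^3n)$ draws from a distribution within total variation distance $O(\eps)$ of $\bp$. Indeed, if $y>\eps$, then atom $1$ is seen except with negligible probability. If $y\le\eps$, then $p_1\le2\eps$, and we condition on the number of draws of atom $1$, which exceeds $\log^3n$ with negligible probability.

Coupling the draws one at a time gives $\|K'-K_n\|_2=O(\log^3n)$. So the mean and standard deviation of $K'$ are $\mu+O(\log^3n)$ and $\sigma+O(\log^3n)$. Lemma \ref{llt} now yields
\begin{align*}
\delta_{n-2}&=\sigma^{-2}\big(z\phi(z)+O(\sigma^{-1/3})\big),\\
2b^l_{k-2}-b^l_{k-1}-b^l_{k-3}&=\sigma^{-3}\big((1-z^2)\phi(z)+O(\sigma^{-1/3})\big).
\end{align*}
The hypothesis on $\delta_{n-2}$ forces $z=o(1)$, so the second expression is at least $c\sigma^{-3}$. Atoms $1$ and $i$ contribute less than $1$ to $u$. Hence \eqref{second} is at least $c\sigma^{-3}u/n\ge n^{-3}$.

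\medskip\noindent\textit{Case 2: $\nu\le n^{0.01}$.} Let $d=n-k\ge1$ and $J_r=r-K_r$. By Markov's inequality and Lemma \ref{central}, $d\le\EE J_n/q\le Cn^{0.015}$.

The sequence $J_r$ is nondecreasing, and
\[
\EE(J_{r+1}-J_r)\le\sum_jp_j\min\{1,rp_j\}\le C(1+r/n)\nu/n.
\]
So if $N$ is an independent Poisson variable with mean $n$, then $\PP(J_r\ne J_N)\le C\nu/\sqrt n$ for $n-3\le r\le n$. Generate these $N$ draws by independent Poisson processes, one for each atom, and condition on their first arrival times. This shows that $J_N$ is mixed Poisson with parameter
\[
Z=\sum_j(x_j-E_j)_+,
\]
where the $E_j$ are independent standard exponential variables. Write $\pi_j(t)=e^{-t}t^j/j!$, with $\pi_{-1}=0$. For any finite distribution we obtain
\begin{equation}\label{mixed}
\PP(J_r=j)=\EE\pi_j(Z)+O(\nu/\sqrt n),\qquad n-3\le r\le n.
\end{equation}

For the uniform distribution on $\lceil n^2/(2d)\rceil$ elements, $Z$ has mean $d+O(d^2/n)$ and variance $O(d^2/n)$. Each $\pi_j$ is $1$-Lipschitz, so \eqref{beats} and \eqref{mixed} give $q\ge\pi_d(d)-O(n^{-0.48})$. We also have
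\[
\pi_d(d)-\pi_d(t)\ge cd^{-3/2}\min\{1,(t-d)^2\},\qquad t\ge0.
\]
Applying \eqref{mixed} to $\bp$, we conclude that
\[
\EE\min\{1,(Z-d)^2\}=O(n^{-0.45}).
\]
The summand $(x_1-E_1)_+$ is independent of the others, and has density at least $1/e$ on an interval of length $\min\{1,x_1\}$. So the left side is at least $c\min\{1,x_1^3\}$, and $x_1=O(n^{-0.15})$.

Atoms $1$ and $i$ are therefore missed with probability $1-O(n^{-0.15})$, under both $\bp$ and the modified distribution. Hence $\PP(r-L_r=j)=\pi_j(d)+O(n^{-0.15})$ for $r=n-3,n-2$. It follows that
\[
\delta_{n-3}-\delta_{n-2}=2\pi_{d-1}(d)-\pi_{d-2}(d)-\pi_d(d)+O(n^{-0.15})=\frac{\pi_d(d)}d+O(n^{-0.15}).
\]
This suffices, since $\pi_d(d)/d\ge cd^{-3/2}\ge cn^{-0.03}$.

\medskip\noindent\textit{Case 3: $u\le n^{0.01}$.} Let $I_l$ be independent indicators with means $1-e^{-x_l}$. Put $W=\sum_{l\ne1,i}I_l$ and $a_j=\PP(W=j)$.

Generate each of our samples by Poisson processes whose rates are the weights before normalization. The total rate is $1-O(\eps)$. So for $n-3\le r\le n$, draw $r$ occurs within $\sqrt n\log n$ of time $n$, except with negligible probability. The expected number of counted atoms first seen in that window is $O((1+u)n^{-1/2}\log n)$. Thus, up to errors $O(n^{-0.48})$,
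\[
q\approx\PP(W+I_1+I_i=k),\qquad\delta_{n-2}\approx a_{k-2}-a_{k-1},\qquad b^l_j\approx\PP(W-I_l=j),
\]
the last for $p_l\le\eps$. By the hypothesis and Lemma \ref{central},
\[
\eta:=a_{k-2}-a_{k-1}=O(n^{-0.48}),\qquad\max\{a_{k-1},a_k\}\ge cn^{-0.005}.
\]

We first bound $a_{k-1}$ from below. Let $\Xi=\sum_{l\ne1,i}x_l(1-I_l)$, so that $\EE\Xi^2\le u^2+\sum x_l^2e^{-x_l}=O(n^{0.02})$. Switching one indicator from $0$ to $1$ gives
\[
\EE[\Xi;W=k-1]=\EE\Big[\sum_{l\ne1,i}\frac{x_lI_l}{e^{x_l}-1};W=k\Big]\ge\frac{na_k}{e^{n/k}-1}\ge\frac{a_k}e.
\]
Here we used that $x/(e^x-1)$ is convex and decreasing, that $\sum x_l\le n$, and that $n/k<H_k\le1+\log k$. By the Cauchy--Schwarz inequality, $a_{k-1}\ge ca_k^2n^{-0.02}$. Therefore
\begin{equation}\label{alow}
\min\{a_{k-2},a_{k-1}\}\ge cn^{-0.03}.
\end{equation}

Fix $l\ne1,i$ with $p_l\le\eps$, and write $b_j=\PP(W-I_l=j)$ and $\tau=\EE I_l$. Then $a_j=(1-\tau)b_j+\tau b_{j-1}$. We use a standard two-copy form of log-concavity. Let $B,B'$ be independent copies of the set of successes counted by $W-I_l$. Given their union and intersection, all divisions of their symmetric difference are equally likely. Since $\binom{2h}h-\binom{2h}{h-1}=\binom{2h}h/(h+1)$,
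\begin{equation}\label{turan}
b_j^2-b_{j-1}b_{j+1}=\EE\Big[\frac1{1+|B\setminus B'|};\,|B|=|B'|=j\Big]\ge\frac{b_j^4}{1+u}.
\end{equation}
The inequality follows from Cauchy--Schwarz and $\EE|B\setminus B'|\le u$.

If $b_{k-2}$ were less than both $a_{k-2}$ and $a_{k-1}$, it would be less than both $b_{k-3}$ and $b_{k-1}$, contrary to \eqref{turan}. So $b_{k-2}\ge cn^{-0.03}$ by \eqref{alow}. Put $\Gamma=2b_{k-2}-b_{k-1}-b_{k-3}$. Then
\[
b_{k-2}-b_{k-1}=\tau\Gamma+\eta,\qquad b_{k-2}-b_{k-3}=(1-\tau)\Gamma-\eta.
\]
Substituting in \eqref{turan} gives
\[
cn^{-0.13}\le b_{k-2}^2-b_{k-1}b_{k-3}=b_{k-2}\Gamma-\tau(1-\tau)\Gamma^2+O(|\eta|),
\]
and so $\Gamma\ge cn^{-0.13}$. The same bound holds for the corresponding bracket in \eqref{second}. Finally,
\[
\sum_{l\ne1,i}x_le^{-x_l}\ge\Var W\ge a_{k-2}a_{k-1}\ge cn^{-0.06}.
\]
Hence \eqref{second} is at least $cn^{-1.19}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maxthm}]
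The case $k=1$ is trivial. If $n\ge kH_k$, then for $x\ge k$,
\[
x\frac d{dx}\log v_k(x)=\sum_{j=0}^{k-1}\frac x{x-j}-n\le kH_k-n\le0.
\]
So Corollary \ref{cross}(iv) gives $\PP(K_n=k)\le v_k(k)$.

Now let $n$ be large and $k<n<kH_k$. Since $M$ can be arbitrarily large, it suffices to prove that the maximizer $\bp$ is uniform. Write $\delta=\delta_{n-2}$.

We first show that $p_1\le\eps$. Suppose not, and take $i=s$. Then $p_s\le1/k\le(1+\log n)/n\le\eps/2$. By Lemma \ref{optimal}, $G_{11}$ is negligible, and so is $|G_{s1}|\le\sqrt{G_{11}G_{ss}}$. Hence $g_s(p_1)$ is negligible. Since $T^{n-2}\ge c/n$ for $y\in[p_1-1/n,p_1]$, the value $\delta(p_1)$ is negligible too.

Let $y$ decrease from $p_1$ to $p_1-\eps/2$. By Lemma \ref{slope}, $\delta(y)$ falls at rate at least $n^{-3}$ until it reaches $-n^{-2}$, and it cannot return above that level. On this interval, therefore,
\[
\delta(y)\le|\delta(p_1)|-n^{-3}(p_1-y),
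\]
and the integral of $g_s$ over it is at most $-cn^{-6}$. For $y\le p_1-\eps/2$, the value $|g_s(y)|\le(1-\eps/2)^{n-2}$ is negligible. So $\int_{p_s}^{p_1}g_s<0$, contrary to Lemma \ref{optimal}.

Thus all atoms are at most $\eps$. Suppose that $p_i<p_1$. Since $g_i$ has integral zero over $[p_i,p_1]$, the function $\delta$ has a zero in the interior of that interval. By Lemma \ref{slope}, $\delta'>0$ at every zero in the closed interval. So this zero is unique, and $g_i(p_i)<0$. Lemma \ref{optimal} gives
\[
G_{i1}>G_{ii}\ge0.
\]
By symmetry, $G_{ij}>0$ whenever $p_i<p_j=p_1$.

Let $\boldsymbol z$ agree with $\bp$ on the atoms of weight $p_1$ and vanish elsewhere. If $\bp$ is not uniform, then $G\bp=0$ yields
\[
\boldsymbol z^{\mathsf T}G\boldsymbol z=-\boldsymbol z^{\mathsf T}G(\bp-\boldsymbol z)<0.
\]
This is impossible, since $G$ is positive semidefinite.
\end{proof}

\section{Complements}\label{compl}

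For the finitely many pairs not covered by Theorem \ref{maxthm}, Corollary \ref{cross}(iv) places the largest value of $\PP(K_n=k)$ between the maxima of $v_k(x)$ over integers and over reals $x\ge k$. For example, the largest value of $\PP(K_5=3)$ lies between $50/81=0.617\ldots$ and $0.631$.

There is a similar gap between real and integer parameters in Theorem \ref{chain}. That theorem places the point $\big(\PP(K_n<k),\PP(K_n>k)\big)$ on or above a smooth curve through the points given by uniform sampling. For $n=3$, Zhu's theorem replaces the curve by the inscribed polygon, which is a stronger bound between the vertices. We have not proved this refinement for general $n$, but we expect it to hold.

\begin{conjecture}
For all $2\le k<n$, the set of possible values of $\big(\PP(K_n<k),\PP(K_n>k)\big)$ for infinite exchangeable sequences is the closed convex hull of the values given by uniform sampling. In particular, \eqref{maxeq} holds for all $k<n$.
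\end{conjecture}

\begin{thebibliography}{99}

\bibitem{Bol}
B.~Bollob\'as.
\newblock On complete subgraphs of different orders.
\newblock {\em Math. Proc. Cambridge Philos. Soc.}, 79:19--24, 1976.

\bibitem{DK}
P.~Donnelly and T.~G. Kurtz.
\newblock A countable representation of the Fleming--Viot measure-valued diffusion.
\newblock {\em Ann. Probab.}, 24:698--742, 1996.

\bibitem{GHP}
A.~Gnedin, B.~Hansen, and J.~Pitman.
\newblock Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws.
\newblock {\em Probab. Surv.}, 4:146--171, 2007.

\bibitem{Hill}
M.~O. Hill.
\newblock Diversity and evenness: a unifying notation and its consequences.
\newblock {\em Ecology}, 54:427--432, 1973.

\bibitem{HJ}
H.-K. Hwang and S.~Janson.
\newblock Local limit theorems for finite and infinite urn models.
\newblock {\em Ann. Probab.}, 36:992--1022, 2008.

\bibitem{Kar}
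S.~Karlin.
\newblock {\em Total positivity. Vol. I}.
\newblock Stanford University Press, 1968.

\bibitem{Lieb}
E.~H. Lieb.
\newblock Concavity properties and a generating function for Stirling numbers.
\newblock {\em J. Combinatorial Theory}, 5:203--206, 1968.

\bibitem{Mac}
I.~G. Macdonald.
\newblock {\em Symmetric functions and Hall polynomials}.
\newblock Oxford University Press, second edition, 1995.

\bibitem{OSVZ}
A.~Orlitsky, N.~P. Santhanam, K.~Viswanathan, and J.~Zhang.
\newblock On modeling profiles instead of values.
\newblock In {\em Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence}, 2004. arXiv:1207.4175.

\bibitem{Sch}
I.~J. Schoenberg.
\newblock On the zeros of the generating functions of multiply positive sequences and functions.
\newblock {\em Ann. of Math. (2)}, 62:447--471, 1955.

\bibitem{WY}
C.~K. Wong and P.~C. Yue.
\newblock A majorization theorem for the number of distinct outcomes in $N$ independent trials.
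\newblock {\em Discrete Math.}, 6:391--398, 1973.

\bibitem{Zhu}
T.~Zhu.
\newblock The distribution of the number of distinct values in a finite exchangeable sequence.
\newblock {\em Electron. J. Probab.}, 27:1--25, 2022. First version: arXiv:2103.07518, 2021.

\end{thebibliography}

\end{document}
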